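# The Root of the Source Differential Function in Normal Bayesian Two-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent normal sources, with known variances and independent normal priors on their means, are sampled $n$ times in all so as to maximize the expected sum. Fahrenholtz (1982) showed that the optimal first choice changes at a single value $\delta^n$ of the difference of the prior means. He bounded $\delta^n$ when the prior informations differ by at least $n-2$. We bound $\delta^n$ from both sides, for every horizon and all variances, by differences of one-source indices with horizons $n$ and $200n$. For fixed variances and $n\to\infty$, we determine $\delta^n$ up to a negative power of $n$ and expand it. An index rule reproduces $\delta^n$ to within $O((\log n)^{-5/2})$. For three sources with distinct prior variances, no index rule improves on this order for all three pairs.

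## 1. INTRODUCTION AND LITERATURE REVIEW

A gambler has $n$ plays to divide between two machines, or sources, and sees each payoff before choosing again. Suppose that

i) given $\theta_i$, the payoffs of source $i$ are independent $N(\theta_i,\sigma_i^2)$ variables;

ii) $\theta_i$ has the prior distribution $N(\mu_i,\tau_i^2)$, and the sources are independent;

iii) $n$, the means $\mu_i$, and the positive numbers $\tau_i,\sigma_i$ are known; and

iv) the expected sum of the payoffs is to be maximized.

Put $\delta=\mu_1-\mu_2$. The *source differential function* $\Delta^n(\delta)$ is the best expected sum among strategies that begin with source 1, minus the best among those that begin with source 2.

Fahrenholtz (1982), following the Bernoulli analysis of Berry (1972), treats the equivalent minimization problem. His Theorem 2.6.7 and Corollary 2.6.8 show that $\Delta^n$ is strictly increasing and has a unique root $\delta^n$. These are stated for $\sigma_1=\sigma_2=1$, but the inductions apply unchanged to his recursion 2.4.8, which holds for all variances. Source 1 is thus the only optimal first choice when $\delta>\delta^n$, and source 2 when $\delta<\delta^n$. Applied to the current posteriors, the roots give the whole optimal strategy.

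His estimate of the root comes from Theorem 2.7.3. With $\sigma_i=1$ and $I_i=\tau_i^{-2}$, it states that if $I_2-I_1\ge n-2$, then

$$\Delta^n(\delta)\le\delta+h_n,\qquad h_n=\frac1{\sqrt{2\pi}}\sum_{k=1}^{n-1}\Big[(I_1(I_1+1))^{-1/2}-((I_2+k-1)(I_2+k))^{-1/2}\Big].$$

For given priors this covers only finitely many horizons. When $I_2$ is large, $h_n$ grows linearly in $n$.

More is known when one source has a known mean. Bradt, Johnson and Karlin (1956) introduce the break-even value, or finite-horizon *index*, written here as $\mu+\gamma_n$. Long-horizon one-source problems are studied in Chernoff and Ray (1965) and Burnetas and Katehakis (2003). Under geometric discounting an index solves the problem with several unknown sources (Gittins and Jones, 1974). Properties of that index for normal sources are given in Yao (2006) and Russo (2021).

For a finite horizon and two unknown sources, Lai (1987) constructs rules with asymptotically minimal risk, and Yu (2011) proves that the optimal value is monotone in the prior parameters. Neither result locates $\delta^n$. The closest earlier work known to us is Lattimore (2016). He estimates $\gamma_n$ and shows by an example with $n=2$ that the index rule need not be optimal. His Theorem 13 shows, for two sources, that an upper confidence bound for an optimal first source must be at least the index of the other source.

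Chapter 2 replaces that confidence bound by the index itself at a longer horizon, and removes Fahrenholtz's restriction. For every $n$ and all variances,

$$\gamma_{2,n}-\gamma_{1,200n}\le\delta^n\le\gamma_{2,200n}-\gamma_{1,n},\qquad \Delta^n(\delta)\le\delta+\tau_1\Big(\sqrt{2\log (200n)}+0.4\Big).$$

It follows that $\delta^n$ differs from $\gamma_{2,n}-\gamma_{1,n}$ by at most $90\max(\tau_1,\tau_2)$, whatever the horizon. The argument also gives a sufficient condition for a first choice to be optimal among any number of sources.

Chapter 3 fixes the variances and lets $n\to\infty$. Let $Z$ be standard normal, let $\Psi(z)=E(Z-z)^+$, and let $\ell=\ell_n$ be the positive solution of $n\Psi(\ell)=\ell$. Then $\ell^2=2\log n-3\log\log n-\log(16\pi)+o(1)$. We show that $\delta^n$ is within a negative power of $n$ of the root of an explicit function, and that

$$\delta^n=(\tau_2-\tau_1)\Big(\ell+\frac1{\ell^3}-\frac6{\ell^5}\Big)-\frac{(\tau_2-\tau_1)^3}{2\tau_1\tau_2\,\ell^5}+O(\ell^{-7}).$$

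The finite-horizon index accounts for the term in $\ell$ and misses the term in $\ell^{-3}$. No index accounts for the last displayed fraction.

We have not tried to optimize the constants 200 and 90. For short horizons, or for large and nearly equal informations, $h_n$ can be smaller than our bound where it applies. The estimates of Chapter 3 are not claimed to be uniform in the variances.

## 2. BOUNDS FOR EVERY HORIZON

### 2.1. Background

We improve a given strategy by moving a block of observations on one source to the front. This is the interchange argument of Gittins and Jones (1974); see also Weber (1992). With a finite horizon the block may push other observations past the last trial, and the resulting loss must be controlled.

Section 2.2 collects facts about a single source. Section 2.3 proves the estimate that controls the loss, and section 2.4 derives the bounds.

Each source is regarded as a sequence of observations that a strategy reads in order. Randomized strategies are not needed. If a strategy takes $N_i$ observations from source $i$, its expected sum is $E\sum_i\theta_iN_i$. Given the means and observations of the other sources, $N_i$ is a stopping time for source $i$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

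### 2.2. Bayesian Distributions and the One-source Problem

Consider one source and drop its subscript. Let $\mathcal F_t$ be generated by its first $t$ observations, and let $M_t=E(\theta\mid\mathcal F_t)$. The process $M_t$ has independent centered normal increments with decreasing variances. Put

$$w_n^2=\operatorname{Var}M_{n-1}=\frac{(n-1)\tau^4}{\sigma^2+(n-1)\tau^2},\qquad G(y)=E(\theta-y)^+ .$$

**Definition 2.2.1:** Let $U_0=0$ and, for $n\ge1$,

$$U_n(\lambda)=\sup_{1\le T\le n}E[(\theta-\lambda)T],$$

where $T$ ranges over stopping times. The index $\Lambda_n=\mu+\gamma_n$ is the zero of $U_n$.

The function $U_n$ is convex with slope at most $-1$, so its zero is unique. The numbers $0=\gamma_1\le\gamma_2\le\cdots$ do not depend on $\mu$.

Let $b_t$ be the value of $\gamma_{n-t}$ for the posterior after $t$ observations. By backward induction the supremum is attained by

$$S=S_n(\lambda)=\min\big(n,\ \inf\{1\le t\le n-1:M_t+b_t\le\lambda\}\big).$$

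On $\{S>t\}$ with $t\ge1$, the posterior index for horizon $n-t$ exceeds $\lambda$, and $S-t$ is the corresponding optimal rule.

**Lemma 2.2.2:**

i) If $N\ge1$ is a stopping time, then $E[(\theta-\lambda)(S-N)^+]\ge0$. If also $N\le n-1$, this expectation is at least $U_n(\lambda)-U_{n-1}(\lambda)$.

ii) The sequence $U_0(\lambda),U_1(\lambda),\dots$ is convex. In particular, $U_n-U_{n-1}\ge U_n/n\ge\mu-\lambda$.

iii) $U_m(\lambda)\le\mu-\lambda+nG(\lambda)$ for $1\le m\le n$.

iv) $0.19\,w_n\le\gamma_n\le\tau\ell_n\le\tau\sqrt{2\log n}$ for $n\ge2$.

**Proof of i:** On $\{N=t<S\}$, the conditional expectation of $(\theta-\lambda)(S-t)$ given $\mathcal F_t$ is positive. This gives the first assertion. For the second, write $(S-N)^+=S-S\wedge N$.

**Proof of ii:** Use the rules $S\pm1\{S=n\}$ for the horizons $n\pm1$ and add the results. This gives $U_{n+1}+U_{n-1}\ge2U_n$.

**Proof of iii:** We have $(\theta-\lambda)T\le\theta-\lambda+n(\theta-\lambda)^+$.

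**Proof of iv:** Part iii gives $\gamma_n\le\tau\ell_n$. At $z=\sqrt{2\log n}$ we have $n\Psi(z)\le n\phi(z)<z$, so $\ell_n<z$.

For the lower bound let $j=\lfloor n/2\rfloor$ and $w=w_{j+1}$. Since the variances of the increments decrease, $w\ge w_n/\sqrt2$. Take $\lambda=\mu+0.27w$ and $T=j+(n-j)1\{M_j>\lambda\}$. Then

$$E[(\theta-\lambda)T]=w\,[-0.27j+(n-j)\Psi(0.27)]>0,$$

because $\Psi(0.27)>0.278$. Hence $\gamma_n>0.27w\ge0.19w_n$. Q.E.D.

### 2.3. Expected Length of the One-source Rule

The next lemma shows that a fixed fraction of $ES$ comes from the event that the rule runs to the horizon. This holds even when that event is very unlikely.

We use the theorem of Prékopa (1973) that marginals of a log-concave density are log-concave. In particular, the survival function of such a density is log-concave. The inequality $H(\rho)\le1$ in Step 3 is the one-dimensional log-concave form of the inequality of Grünbaum (1960).

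**Lemma 2.3.1:** If $\lambda\le\Lambda_n$ and $S=S_n(\lambda)$, then

$$ES\le200\,n\,P(S=n).$$

**Proof:** Let $q=P(S=n)$, which is positive. If $q\ge1/45$ the result follows from $S\le n$. Assume then that $q<1/45$, so that $n\ge2$. For $0\le t\le n-1$, put

$$X_t=M_t-\lambda,\qquad Y=X_{n-1},\qquad v_t^2=\operatorname{Var}(Y-X_t),$$

$$A_t=\{S>t\}=\{X_s>-b_s\text{ for }1\le s\le t\}.$$

Lemma 2.2.2 iv, applied to the posterior, gives $b_t\ge0.19v_t$. Also $b_{n-1}=v_{n-1}=0$.

*Step 1.* We claim that for $1\le t\le n-1$,

$$P(S=n\mid\mathcal F_t)\ge\tfrac1{15}\quad\text{on }A_{t-1}\cap\{X_t>-0.09v_t\}.\tag{2.3.1}$$

The event in question lies in $A_t$, so the claim is clear for $t=n-1$. Let $t<n-1$, and call the conditional probability $p$.

On this event $P(Y>0\mid\mathcal F_t)\ge\Phi(-0.09)$. On $\{S=s\}$ with $s<n$ we have $X_s\le-0.19v_s$, so $P(Y>0\mid\mathcal F_s)\le\Phi(-0.19)$. Therefore

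$$\Phi(-0.09)\le p+(1-p)\Phi(-0.19).$$

Hence $p\ge(\Phi(0.19)-\Phi(0.09))/\Phi(0.19)>0.068$, which proves the claim.

*Step 2.* Since $P(A_0)=1$ and $P(A_{n-1})=q$, there is a $t$ with $P(A_{t-1})>45q\ge P(A_t)$. By continuity there is a $\xi\le-b_t$ such that

$$B=A_{t-1}\cap\{X_t>\xi\}$$

has probability $45q$. Note that $A_t\subset B\subset A_{t-1}$. Let $\rho=E(X_t\mid B)=E(Y\mid B)$.

*Step 3.* We show that

$$\rho<0\quad\text{and}\quad E[(Y-\rho)^+\mid B]\le4.44\,|\rho|.\tag{2.3.2}$$

The event $B$ restricts the normal vector $(X_1,\dots,X_t)$ to a convex set. Hence $X_t$ has a log-concave density given $B$, and $H(x)=-\log P(X_t>x\mid B)$ is convex and nondecreasing. Given $B$, the variable $H(X_t)$ is standard exponential. Jensen's inequality therefore gives $H(\rho)\le1$.

Let $x_0=-0.09v_t$. Since $P(S=n\mid B)=1/45$, Equation 2.3.1 implies $H(x_0)\ge\log3>1$. Thus $a=x_0-\rho$ is positive, and $\rho<0$. By convexity,

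$$H(x)\ge\log3+(x-x_0)(\log3-1)/a\qquad(x\ge x_0).$$

It follows that

$$E[(X_t-\rho)^+\mid B]=\int_\rho^\infty e^{-H(x)}\,dx\le a+\frac{a}{3(\log3-1)}\le4.39a.$$

The increment $Y-X_t$ is centered normal and independent of $\mathcal F_t$. So

$$E[(Y-\rho)^+\mid B]\le4.39a+\frac{v_t}{\sqrt{2\pi}}\le4.44(a+0.09v_t)=4.44|\rho|.$$

*Step 4.* Consider the chain $A_0\supset\dots\supset A_{t-1}\supset B$. Each step restricts the next variable $X_{s+1}$ to an upper tail. Since $X_s$ is a martingale, the conditional mean of $Y$ does not decrease along the chain. Hence $E[Y-\rho;A_s]\le0$ for $s<t$.

For $s\ge t$ we have $A_s\subset B$, and Equation 2.3.2 gives $E[Y-\rho;A_s]\le45q\cdot4.44|\rho|$.

Finally, $S=\sum_{s=0}^{n-1}1_{A_s}$ is $\mathcal F_{n-1}$-measurable, so $E[YS]=U_n(\lambda)\ge0$. Summing over $s$,

$$|\rho|\,ES\le E[(Y-\rho)S]\le199.8\,nq\,|\rho|.$$

Q.E.D.

The same lemma limits the effect of lengthening the horizon.

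**Lemma 2.3.2:** $\gamma_{200n}\le\gamma_n+90\,w_{200n}$ for all $n\ge1$.

**Proof:** Let $m\ge2$. The number $-ES_m(\lambda)$ is a subgradient of $U_m$ at $\lambda$. It is continuous in $\lambda$, because each $M_t$ with $t\ge1$ has a density. Hence $U_m'(\lambda)=-ES_m(\lambda)$.

Now take $\lambda=\Lambda_m$, and put $S=S_m(\lambda)$, $q=P(S=m)$ and $Y=M_{m-1}-\lambda$. Keep $S$ fixed as a function of the observations, and move the prior mean to $\mu+\varepsilon$. The expectation of $(\theta-\lambda)S$ is then at most $U_m(\lambda-\varepsilon)$, with equality at $\varepsilon=0$. Equating the derivatives at zero gives

$$E[(\theta-\lambda)(\theta-\mu)S]=\tau^2ES.$$

Since $E[(\theta-\lambda)S]=0$, the left side equals $E[(\theta-\lambda)^2S]$. Moreover, $E[(\theta-\lambda)^2\mid\mathcal F_{m-1}]=Y^2+\tau^2-w_m^2$. Therefore

$$m\,E[Y^2;S=m]\le E[Y^2S]=w_m^2\,ES\le200\,mq\,w_m^2,$$

where the last inequality is Lemma 2.3.1. By the Cauchy–Schwarz inequality, $E[Y;S=m]\le\sqrt{200}\,q\,w_m$.

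Using $S\wedge(m-1)$ for the horizon $m-1$, we obtain

$$0\ge E[(\theta-\Lambda_{m-1})(S\wedge(m-1))]\ge(\gamma_m-\gamma_{m-1})(m-1)q-E[Y;S=m].$$

Thus $\gamma_m-\gamma_{m-1}\le\sqrt{200}\,w_m/(m-1)$. Sum over $n<m\le200n$, and use $\sqrt{200}(1+\log200)<90$. Q.E.D.

### 2.4. Bounds on $\Delta^n(\cdot)$ and Its Root

The following lemma and theorem allow any finite number of independent normal sources. A first subscript denotes the source.

**Lemma 2.4.1:** Let $\pi$ be a strategy with counts $N_i$, and let $S$ be a stopping time for source $j$ with $1\le S\le n$. Put $L=(S-N_j)^+$. Among the last $L$ observations that $\pi$ takes from sources other than $j$, let $L_i$ be the number from source $i$.

Then there is a strategy beginning with source $j$ whose expected sum exceeds that of $\pi$ by

$$E[(\theta_j-\lambda)L]-\sum_{i\ne j}E[(\theta_i-\lambda)L_i],\tag{2.4.1}$$

for any real $\lambda$.

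**Proof:** Take $S$ observations from source $j$ and store them. Then run $\pi$ from its beginning, supplying the stored observations when it asks for them. Stop when $n$ observations have actually been taken.

This strategy takes $N_j+L$ observations from source $j$, and $N_i-L_i$ from each other source $i$. The terms in $\lambda$ cancel because $\sum_{i\ne j}L_i=L$. Q.E.D.

**Theorem 2.4.2:** Suppose that $\Lambda_{i,200n}\le\lambda<\Lambda_{j,n}$ for every $i\ne j$. Then any strategy that does not begin with source $j$ can be improved, by at least $U_{j,n}(\lambda)/n>0$, by a strategy that does. In particular, source $j$ is the only optimal first choice.

**Proof:** Apply Lemma 2.4.1 with $S=S_{j,n}(\lambda)$. Given the other sources, $N_j$ is a stopping time that is either identically zero or lies between $1$ and $n-1$. By Lemma 2.2.2 i and ii, the first term of 2.4.1 is at least $U_{j,n}(\lambda)/n$. It remains to show that $E[(\theta_i-\lambda)L_i]\le0$ for each $i\ne j$.

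Let $0\le t\le n-1$. On $\{S>t\}$, Lemma 2.3.1 applies to the posterior of source $j$ with horizon $n-t$. Subtracting the contribution of $\{S=n\}$ gives

$$E[(S-t)^+1\{S<n\}\mid\mathcal F_{j,t}]\le199n\,P(S=n\mid\mathcal F_{j,t}).\tag{2.4.2}$$

On $\{S\le t\}$ both sides are zero.

Let $\mathcal G$ be the complete history of $\pi$, and put $M=M_{i,N_i}$. Given $\mathcal G$, the sources remain independent, and the mean of $\theta_i$ is $M$. On $\{N_j=t\}$, the conditional law of $S$ is its law given $\mathcal F_{j,t}$.

The count $L_i$ is a function of $S$ and the history. It equals $N_i$ on $\{S=n\}$, and it always lies between $0$ and $L$. Therefore

$$\begin{aligned}E[(\theta_i-\lambda)L_i\mid\mathcal G]&=(M-\lambda)\,E[L_i\mid\mathcal G]\\&\le P(S=n\mid\mathcal G)\,\big[(M-\lambda)N_i+199n(M-\lambda)^+\big]\\&=E[(\theta_i-\lambda)\,T\,1\{S=n\}\mid\mathcal G],\end{aligned}$$

where $T=N_i+199n\,1\{M>\lambda\}$. The two equalities use conditional independence, and the inequality uses 2.4.2.

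Now condition instead on all sources other than $i$. This determines the event $\{S=n\}$, and $T$ becomes a stopping time for source $i$ bounded by $200n$. The conditional expectation of $(\theta_i-\lambda)T$ is thus at most $\max(0,U_{i,200n}(\lambda))=0$. Q.E.D.

We return to two sources.

**Theorem 2.4.3:** For every $n\ge1$ and all positive $\tau_1,\tau_2,\sigma_1,\sigma_2$,

i) $\gamma_{2,n}-\gamma_{1,200n}\le\delta^n\le\gamma_{2,200n}-\gamma_{1,n}$;

ii) $\delta-H_{2,n}\le\Delta^n(\delta)\le\delta+H_{1,n}$ for all $\delta$, where

$$H_{i,n}=\gamma_{i,200n}+\frac{w_{i,n}}{\sqrt{2\pi}}\le\tau_i\Big(\sqrt{2\log(200n)}+0.4\Big).$$

**Proof of i:** If $\delta<\gamma_{2,n}-\gamma_{1,200n}$, then $\Lambda_{1,200n}<\Lambda_{2,n}$, and Theorem 2.4.2 gives $\Delta^n(\delta)<0$. This proves the lower bound. Interchanging the sources proves the upper bound.

**Proof of ii:** By symmetry it suffices to prove the upper bound. Let $\pi$ be best among the strategies that begin with source 1.

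Case I: $\delta<-\gamma_{1,200n}$. Here $\lambda=\Lambda_{1,200n}$ is less than $\mu_2$. Theorem 2.4.2 and Lemma 2.2.2 ii give

$$\Delta^n(\delta)\le-U_{2,n}(\lambda)/n\le\lambda-\mu_2=\delta+\gamma_{1,200n}.$$

Case II: $\delta\ge-\gamma_{1,200n}$. Apply Lemma 2.4.1 with $j=2$ and $S=1$. The event $\{N_2=0\}$ is determined by the first $n-1$ observations on source 1. Hence

$$\Delta^n(\delta)\le E[\theta_1-\theta_2;N_2=0]\le E(\delta+w_{1,n}Z)^+\le\delta^++\frac{w_{1,n}}{\sqrt{2\pi}}\le\delta+H_{1,n}.$$

The explicit bound on $H_{i,n}$ follows from Lemma 2.2.2 iv and $w_{i,n}\le\tau_i$. Q.E.D.

Part i and Lemma 2.3.2 give the following corollary.

**Corollary 2.4.4:** For every $n$ and all variances,

$$\big|\delta^n-(\gamma_{2,n}-\gamma_{1,n})\big|\le90\max_iw_{i,200n}\le90\max(\tau_1,\tau_2).$$

## 3. LONG HORIZONS

### 3.1. Background

In this chapter the $\tau_i$ and $\sigma_i$ are fixed and $n\to\infty$. The letter $\eta$ denotes a positive constant that depends only on these four numbers. It may be decreased from line to line, in particular to absorb a factor $n^{o(1)}$.

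Write $\ell=\ell_n$ and $\nu=\lceil\sqrt n\,\rceil$. The expansion of the normal tail gives

$$\ell^2\sim2\log n,\qquad n\phi(\ell)\sim\ell^3,\qquad n\bar\Phi(\ell)\sim\ell^2.$$

For bounded $u$, each of $\phi$, $\bar\Phi$ and $\Psi$ is $n^{-1+o(1)}$ at $\ell+u$, uniformly in $u$.

For each source define

$$f_i(y)=y-\mu_i-nG_i(y),\qquad\lambda_i=\mu_i+\tau_i\ell.$$

The function $f_i$ is increasing and concave. Its derivative is $1+nP(\theta_i>y)$, and its zero is $\lambda_i$. This zero is the break-even value when one observation reveals $\theta_i$ and $n$ further trials remain. Gutin and Farias (2016) use the same device to approximate the discounted index.

Our approximation to $\Delta^n$ is

$$D_n(\delta)=E[f_2(\theta_1)^+]-E[f_1(\theta_2)^+].\tag{3.1.1}$$

It does not involve $\sigma_1$ or $\sigma_2$. Section 3.2 estimates the one-source quantities, section 3.3 compares $\Delta^n$ with $D_n$, and section 3.4 expands the root.

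### 3.2. Approximation of the One-source Quantities

We again drop the subscript of the source.

**Lemma 3.2.1:** The following estimates hold uniformly for $n-\nu\le m\le n$.

i) If $|y-\mu-\tau\ell|\le3$, then $U_m(y)=-f(y)+O(n^{-\eta})$.

ii) If $|y-\mu-\tau\ell|\le2$, then $ES_m(y)=f'(y)+O(n^{-\eta})=n^{o(1)}$.

iii) If $|y-\mu-\tau\ell|\le2$, then $d=U_n(y)-U_{n-1}(y)$ and $q=P(S_n(y)=n)$ are $O(n^{-\eta})$, and

$$d\ge G(y)-O(n^{-1-\eta}),\qquad q\ge P(\theta>y)-O(n^{-1-\eta}).$$

**Proof of i:** The upper bound is Lemma 2.2.2 iii. For the lower bound, let $C$ be the event that the first observation exceeds $\mu+\tau\ell/2$. By the normal tail bound there is a $\zeta\in(0,1/2)$ such that, for large $n$,

$$P(C)\le n^{-2\zeta},\qquad P(C^c\mid\theta)\le n^{-2\zeta}\ \text{ on }\{\theta>y\}.$$

Let $k=\lceil n^\zeta\rceil$. Define $T=1$ off $C$. On $C$, let $T=m$ if $M_k>y$, and $T=k$ otherwise. Then

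$$E[(\theta-y)T]=\mu-y+(k-1)E[\theta-y;C]+(m-k)E[(M_k-y)^+;C].$$

Since $E[\theta-\mu;C]\ge0$, the middle term is at least $-k(y-\mu)P(C)\ge-n^{-\zeta+o(1)}$. For the last term,

$$\begin{aligned}E[(M_k-y)^+;C]&\ge E[(\theta-y)^+;C]-\big(G(y)-E(M_k-y)^+\big)\\&\ge(1-n^{-2\zeta})G(y)-(\tau-w_{k+1})\,\phi\big((y-\mu)/\tau\big).\end{aligned}$$

The first inequality holds because $E[(\theta-y)^+\mid\mathcal F_k]\ge(M_k-y)^+$. The second uses $\frac{d}{ds}E(sZ-a)^+=\phi(a/s)$.

Now $\tau-w_{k+1}=O(1/k)$ and $m-k=n-O(\sqrt n)$. The last term is therefore at least $nG(y)-O(n^{-\eta})$.

**Proof of ii:** For $h>0$, the subgradient inequality gives

$$\frac{U_m(y)-U_m(y+h)}h\le ES_m(y)\le\frac{U_m(y-h)-U_m(y)}h.$$

Take $h=n^{-\eta/2}$ and apply part i. The result follows because $f'$ and $|f''|$ are $n^{o(1)}$ in this range.

**Proof of iii:** Lemma 2.2.2 ii and part i give

$$d\ge\frac{U_n(y)-U_1(y)}{n-1}\ge G(y)-O(n^{-1-\eta}).$$

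Let $S=S_n(y)$. Using $S\wedge(n-1)$ for the horizon $n-1$ gives

$$d\le E[\theta-y;S=n]\le G(y)-E[(\theta-y)^+;S<n].$$

Thus $d=O(n^{-\eta})$ and $E[(\theta-y)^+;S<n]=O(n^{-1-\eta})$. With $h=n^{-\eta/2}$,

$$P(\theta>y,\ S<n)\le P(y<\theta\le y+h)+O(n^{-1-\eta})/h\le n^{-1-\eta/2+o(1)}.$$

This proves the lower bound on $q$. Finally, $q\le ES/n=O(n^{-\eta})$ by part ii. Q.E.D.

### 3.3. Approximation of $\Delta^n(\cdot)$

We need a more flexible form of Lemma 2.4.1. Constructions of this kind occur in the theory of stopping with a two-dimensional time parameter (Mandelbaum and Vanderbei, 1981).

**Lemma 3.3.1:** Given two strategies for two sources, there is a third whose count on source 2 is, at every stage, the larger of their two counts.

**Proof:** Suppose the third strategy has this property at stage $t$, with counts $(t-j,j)$. The observations it has seen determine whether each given strategy has the counts $(t-j,j)$ at stage $t$. If one does, they also determine its next choice. At least one of the two has these counts.

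Sample source 2 exactly when a strategy with these counts does so. A given strategy with different counts has at most $j-1$ observations on source 2, and so has at most $j$ at the next stage. The property therefore holds at stage $t+1$. Q.E.D.

**Theorem 3.3.2:** Uniformly over prior means with $|\lambda_1-\lambda_2|\le1/\ell$,

$$\Delta^n(\delta)=D_n(\delta)+O(n^{-1-\eta}).$$

**Proof:** Interchanging the sources changes the signs of both $\Delta^n$ and $D_n$. It is therefore enough to prove the upper bound.

Put $\lambda=\lambda_1$. In this proof $U_m$ and $S_m$ refer to source 2, and

$$S=S_n(\lambda),\qquad e=ES,\qquad q=P(S=n),\qquad d=U_n(\lambda)-U_{n-1}(\lambda).$$

For real $z$, define

$$S^z=\begin{cases}S\vee S_{n-\nu}(z)&\text{if }\lambda-1\le z\le\lambda,\\ S&\text{otherwise,}\end{cases}$$

$$g(z)=d+(\lambda-z)q-f_2(z)^+-nE[(z-\theta_2)^+;\theta_2>\lambda].$$

By Lemma 3.2.1 ii, $ES^z\le n^{o(1)}$ uniformly in $z$. The function $g$ is Lipschitz on the line with constant at most $q+f_2'(\lambda_2)+nP(\theta_2>\lambda)=n^{o(1)}$.

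We first show that, for large $n$ and every stopping time $N\le n-1$ of source 2,

$$E[(\theta_2-z)(S^z-N)^+]\ge g(z)-O(n^{-\eta})(1+|z-\lambda|)\,1\{z\ge\lambda-1\}.\tag{3.3.1}$$

Denote the left side by $Q$. Note that $N$ is either identically zero or at least one.

Case I: $z\le\lambda$ and $N\ge1$. Write

$$(S^z-N)^+=(S-N)^++(S^z-S\vee N)^+.$$

The second term is either zero or $(S_{n-\nu}(z)-S\vee N)^+$, so its contribution is nonnegative by Lemma 2.2.2 i. The same lemma, together with $(S-N)^+\ge1\{S=n\}$, shows that the first term contributes at least $d+(\lambda-z)q$. Hence $Q\ge g(z)$.

Case II: $z<\lambda-1$ and $N=0$. Here $Q=U_n(\lambda)+(\lambda-z)e$, so

$$Q-g(z)\ge U_{n-1}(\lambda)+(\lambda-z)(e-q).$$

The first term is at least $\mu_2-\lambda=-O(\ell)$. Since $|\lambda-\lambda_2|\le1/\ell$, Lemma 3.2.1 shows that $e-q$ is at least a positive constant times $\ell^2$. Hence $Q\ge g(z)$ for large $n$.

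Case III: $\lambda-1\le z\le\lambda$ and $N=0$. We have

$$Q=U_{n-\nu}(z)+E[(\theta_2-z)(S-S_{n-\nu}(z))^+]\ge U_{n-\nu}(z)\ge g(z)-O(n^{-\eta}).$$

The first inequality uses $z\le\lambda$ and Lemma 2.2.2 i. The second uses Lemma 3.2.1 i and iii.

Case IV: $z>\lambda$. By Lemma 2.2.2 iii,

$$E[(\theta_2-z)(S\wedge N)]\le(-f_2(z))^+=f_2(z)^+-f_2(z).$$

By Lemma 3.2.1 i and ii,

$$E[(\theta_2-z)S]=-f_2(\lambda)-(z-\lambda)f_2'(\lambda)+O(n^{-\eta})(1+z-\lambda).$$

The definition of $f_2$ gives

$$f_2(z)-f_2(\lambda)-(z-\lambda)f_2'(\lambda)=-nE[(z-\theta_2)^+;\theta_2>\lambda].$$

These three relations, with $d=O(n^{-\eta})$ and $(\lambda-z)q\le0$, prove 3.3.1 in this case.

Now let $\pi$ be best among the strategies that begin with source 1, and let $N\le n-1$ be its count on source 2. Put $y=\theta_1$ and $y'=M_{1,\nu}$. Consider two further strategies.

i) Sample source 2 until $S$, and then source 1.

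ii) Sample source 1 for $\nu$ trials. If $\lambda-1\le y'\le\lambda$, sample source 2 until $S_{n-\nu}(y')$. Use source 1 for all remaining trials.

Applying Lemma 3.3.1 twice gives a strategy that begins with source 2 and has final count $N\vee S^{y'}$ on that source. Therefore

$$-\Delta^n(\delta)\ge EW,\qquad W=E[(\theta_2-y)(S^{y'}-N)^+\mid\mathcal A],$$

where $\mathcal A$ is generated by $\theta_1$ and all observations of source 1. Given $\mathcal A$, the count $N$ is a stopping time for source 2, so 3.3.1 applies.

Let $\Omega=\{\max(y,y')\ge\lambda-1\}$. Off $\Omega$ we have $S^{y'}=S=S^y$, and 3.3.1 with $z=y$ gives $W\ge g(y)$. On $\Omega$ we use 3.3.1 with $z=y'$. The bounds on $ES^z$ and on the Lipschitz constant of $g$ then give

$$W\ge g(y)-R,\qquad R=O(n^{-\eta})(1+|y'-\lambda|)+n^{o(1)}|y-y'|.$$

Both $y$ and $y'$ are normal with mean $\mu_1$ and variance at most $\tau_1^2$. Hence $P(\Omega)\le n^{-1+o(1)}$. Also $y-y'$ is centered normal with variance $O(n^{-1/2})$. So $\|R\|_p=O(n^{-\eta})$ for each fixed $p$, with $\eta$ independent of $p$. Hölder's inequality with $p>2/\eta$ gives $E[R;\Omega]=O(n^{-1-\eta})$ after $\eta$ is decreased.

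It remains to evaluate $Eg(\theta_1)$. We have

$$\begin{aligned}Eg(\theta_1)&=d+(\lambda-\mu_1)q-E[f_2(\theta_1)^+]-nE[G_1(\theta_2);\theta_2>\lambda]\\&\ge E[\theta_2-\mu_1-nG_1(\theta_2);\theta_2>\lambda]-E[f_2(\theta_1)^+]-O(n^{-1-\eta})\\&=-D_n(\delta)-O(n^{-1-\eta}).\end{aligned}$$

The inequality is Lemma 3.2.1 iii. The last equality holds because $\lambda$ is the zero of $f_1$. Q.E.D.

### 3.4. Expansion of the Root

**Theorem 3.4.1:** Fix positive $\tau_1,\tau_2,\sigma_1,\sigma_2$. For large $n$, the function $D_n$ has a unique root $\delta_*^n$, and

i) $\delta^n=\delta_*^n+O(n^{-\eta})$ for some $\eta>0$;

ii) with $\ell=\ell_n$,

$$\delta^n=(\tau_2-\tau_1)\Big(\ell+\frac1{\ell^3}-\frac6{\ell^5}\Big)-\frac{(\tau_2-\tau_1)^3}{2\tau_1\tau_2\,\ell^5}+O(\ell^{-7}).$$

**Proof:** Let $\varepsilon=\lambda_1-\lambda_2=\delta-(\tau_2-\tau_1)\ell$, and write $D(\varepsilon)$ for $D_n(\delta)$.

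First let $\varepsilon=0$, and call the common zero $\lambda$. For $y>\lambda$,

$$f_2(y)=y-\lambda+nE\min\big(y-\lambda,(\theta_2-\lambda)^+\big),$$

and similarly for $f_1$. The two terms involving the minimum cancel in 3.1.1. Hence

$$D(0)=(\tau_1-\tau_2)\Psi(\ell).\tag{3.4.1}$$

Next, differentiating 3.1.1 gives

$$D'(\varepsilon)=p_1+p_2+n\big[P(\theta_2>\theta_1>\lambda_2)+P(\theta_1>\theta_2>\lambda_1)\big],$$

where

$$p_1=P(\theta_1>\lambda_2)=\bar\Phi(\ell-\varepsilon/\tau_1),\qquad p_2=P(\theta_2>\lambda_1)=\bar\Phi(\ell+\varepsilon/\tau_2).$$

In particular, $D$ is strictly increasing.

The two events in the bracket are disjoint. Up to a null set, their union consists of $\{\theta_1>\lambda_2,\ \theta_2>\lambda_1\}$ and an event on which both $\theta_i$ lie between $\lambda_1$ and $\lambda_2$. For $|\varepsilon|\le1/\ell$ we therefore have

$$D'(\varepsilon)=p_1+p_2+np_1p_2+O(n\phi(\ell)^2\varepsilon^2),\qquad D'(\varepsilon)\ge np_1p_2\ge c\,\ell^4/n,\tag{3.4.2}$$

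where $c>0$ is a constant.

Since $D(0)=O(\ell/n)$, the root $\varepsilon_*$ of $D$ exists and is $O(\ell^{-3})$. By 3.4.2 and Theorem 3.3.2, $\Delta^n$ is negative at $\varepsilon_*-n^{-\eta/2}$ and positive at $\varepsilon_*+n^{-\eta/2}$ for large $n$. This proves i.

For ii, put $p=\bar\Phi(\ell)$ and $\kappa=1/\tau_1-1/\tau_2$. The normal tail expansion and the equation $n\Psi(\ell)=\ell$ give

$$\frac{\phi(\ell)}p=\ell+O(\ell^{-1}),\qquad\frac{\Psi(\ell)}p=\frac1\ell-\frac2{\ell^3}+O(\ell^{-5}),\qquad np=\ell^2+2+O(\ell^{-2}).$$

Consequently,

$$r=\frac{\Psi(\ell)}{2p+np^2}=\frac1{\ell^3}-\frac6{\ell^5}+O(\ell^{-7}).$$

Expanding $p_1$ and $p_2$ in 3.4.2, we find

$$\frac{D'(\varepsilon)}{2p+np^2}=1+\kappa\big(\ell+O(\ell^{-1})\big)\varepsilon+O(\ell^2\varepsilon^2).$$

Integrate from $0$ to $\varepsilon_*$, and use 3.4.1 and $\varepsilon_*=O(\ell^{-3})$. The result is

$$0=(\tau_1-\tau_2)r+\varepsilon_*+\tfrac12\kappa\ell\varepsilon_*^2+O(\ell^{-7}).$$

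Thus $\varepsilon_*=(\tau_2-\tau_1)\ell^{-3}+O(\ell^{-5})$. Substituting this in the quadratic term gives

$$\varepsilon_*=(\tau_2-\tau_1)r-\frac{(\tau_2-\tau_1)^3}{2\tau_1\tau_2\,\ell^5}+O(\ell^{-7}).$$

Together with i, this proves ii. Q.E.D.

Any bound of the form $\Delta^n(\delta)\le\delta+H$ must have $H\ge-\delta^n$. When $\tau_1>\tau_2$, the order $\sqrt{\log n}$ in Theorem 2.4.3 ii therefore cannot be reduced. The next corollary shows that the factor 200 in Theorem 2.4.3 i cannot be replaced by 1.

**Corollary 3.4.2:** For fixed variances with $\tau_1\ne\tau_2$,

$$\delta^n-(\gamma_{2,n}-\gamma_{1,n})\sim\frac{\tau_2-\tau_1}{(2\log n)^{3/2}}.$$

**Proof:** Lemma 3.2.1 i gives $U_{i,n}(\lambda_i)=O(n^{-\eta})$. The slope of $U_{i,n}$ is at most $-1$, so $\gamma_{i,n}=\tau_i\ell+O(n^{-\eta})$. Now apply Theorem 3.4.1. Q.E.D.

By Theorem 3.4.1, the modified index $\mu+\tau(\ell+\ell^{-3})$ reproduces the root to within $O((\log n)^{-5/2})$. Our last result shows that this order is the limit for index rules.

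**Corollary 3.4.3:** Fix the variances of three sources, with $\tau_1,\tau_2,\tau_3$ distinct. Let $\delta^n_{ij}$ be the root for the two-source problem formed by the ordered pair $(i,j)$. Then the following hold for all large $n$.

i) For any numbers $a_1,a_2,a_3$, which may depend on $n$, at least one pair satisfies

$$|\delta^n_{ij}-(a_j-a_i)|\ge c(\log n)^{-5/2},$$

where $c>0$ does not depend on $n$ or on the $a_i$.

ii) The prior means can be chosen so that the strict preferences in the three two-source problems form a cycle. Hence no index depending only on $n$ and on a source's own parameters identifies the optimal first choice in all three problems.

**Proof:** Let $s_n=\delta^n_{12}+\delta^n_{23}+\delta^n_{31}$. In Theorem 3.4.1 ii, the terms linear in $\tau_j-\tau_i$ cancel around the cycle. The remaining terms give

$$s_n=-\frac{(\tau_2-\tau_1)(\tau_3-\tau_2)(\tau_1-\tau_3)(\tau_1+\tau_2+\tau_3)}{2\tau_1\tau_2\tau_3\,\ell^5}+O(\ell^{-7}),$$

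and the leading coefficient is not zero. The differences $a_j-a_i$ sum to zero around the cycle, so one pair has an error of at least $|s_n|/3$. This proves i.

For ii, choose the means so that $\mu_i-\mu_j=\delta^n_{ij}-s_n/3$ for $(i,j)=(1,2),(2,3),(3,1)$. This is possible because the three right sides sum to zero. All three source differentials then have the sign of $-s_n$. Q.E.D.

## 4. BIBLIOGRAPHY

Berry, D. A. 1972. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics* 43:871–897.

Bradt, R. N., S. M. Johnson, and S. Karlin. 1956. On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27:1060–1074.

Burnetas, A. N., and M. N. Katehakis. 2003. Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probability in the Engineering and Informational Sciences* 17:53–82.

Chernoff, H., and S. N. Ray. 1965. A Bayes sequential sampling inspection plan. *Annals of Mathematical Statistics* 36:1387–1407.

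Fahrenholtz, S. K. 1982. *Normal Bayesian two-armed bandits.* Ph.D. dissertation, Iowa State University.

Gittins, J. C., and D. M. Jones. 1974. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, 241–266. North-Holland.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10:1257–1261.

Gutin, E., and V. F. Farias. 2016. Optimistic Gittins indices. *Advances in Neural Information Processing Systems* 29.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15:1091–1114.

Lattimore, T. 2016. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory.* arXiv:1511.06014.

Mandelbaum, A., and R. J. Vanderbei. 1981. Optimal stopping and supermartingales over partially ordered sets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 57:253–264.

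Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34:335–343.

Russo, D. 2021. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research* 69. arXiv:1904.04732.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2:1024–1033.

Yao, Y.-C. 2006. Some results on the Gittins index for a normal reward process. *IMS Lecture Notes–Monograph Series* 52. arXiv:math/0702831.

Yu, Y. 2011. Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
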